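# Stability and Superconvergence of Infinitesimal Operator World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time control problem can be solved offline by learning the infinitesimal generator with a kernel method and iterating the resulting Hamilton–Jacobi–Bellman equation. The existing guarantee for this algorithm, O-CTRL, is linear in the generator error $\delta$, contains a time-step bias, and assumes that the learned value functions stay bounded in the kernel norm. For periodic diffusions and Matérn kernels, we prove this boundedness whenever the action set has radius less than 2. We also show that it can fail for every radius greater than 2. Below the threshold, the unchanged algorithm has no time-step bias, value error $O(\delta^p)$ and policy regret $O(\delta^{2p})$. Here $p>1$ always, and $p>2$ for smooth coefficients. The resulting rates are faster than $N^{-1/2}$ and extend to dependent data. A decoupled variant needs no radius condition and is minimax optimal up to logarithms.

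**Index Terms.** Kernel methods, minimax rates, offline reinforcement learning, stability, stochastic optimal control.

## I. INTRODUCTION

Vehicles, reactors and markets evolve in continuous time, and their controllers must often be designed from a fixed log of past behavior. For this task, Hoischen et al. [1] proposed O-CTRL. It learns the generator of a controlled diffusion from $N$ drift measurements by kernel ridge regression (KRR) in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. It then integrates the learned Hamilton–Jacobi–Bellman (HJB) flow with an implicit–explicit (IMEX) scheme of step $\Delta t$.

Their main result [1, Theorem VII.5] states that, when $\Delta t$ and the operator-norm error $\delta$ of the generator are small,
$$
\|V^\star-\widehat V_k\|_{L^2}\le \frac{C\delta}{\lambda_{\rm gap}+\rho}+O(\Delta t)+Ce^{-(\widehat\lambda_{\rm gap}+\rho)k\Delta t}\|\widehat V^\star\|_{L^2}. \tag{1}
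$$
Here $\rho$ is the discount, and $\lambda_{\rm gap},\widehat\lambda_{\rm gap}$ are spectral gaps of the exact and learned problems. The result assumes that the learned flow satisfies
$$
\sup_N\sup_{t\ge0}\|\widehat V(t)\|_{\mathcal H}<\infty. \tag{2}
$$
Hypothesis (2) concerns the output of the algorithm, and no condition on the problem is given that implies it. Stability of the learned flow, dependent data and minimax rates are all listed as open in [1].

**Contributions.** We answer these three questions for a periodic state space, a Matérn kernel, and drift and reward in $\mathcal H$.

1. We prove (2) when the admissible actions satisfy $\max|a|<2$, which a change of units always achieves. The constant 2 is sharp.
2. For the same algorithm, we replace $\delta$ in (1) by $\delta^p$ with $p>1$, remove $O(\Delta t)$, and strengthen $L^2$ to $H^2$. The policy regret is at most the square of the bound.
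3. We obtain rates for independent and mixing data that no bound linear in $\delta$ can give.
4. We give a variant with the same order of cost that needs no radius condition, and prove a lower bound that matches its rate up to logarithms.

**Organization of the paper.** Section II reviews earlier work. Sections III and IV describe the control problem, and Sections V and VI the world model and the recursion. Section VII states the guarantees, and Section VIII the instability example. Proofs are in the appendix.

## II. LITERATURE REVIEW

### A. CONTINUOUS-TIME RL AND STATISTICAL GUARANTEES

O-CTRL builds on the kernel generator method of [2]. The rate derived in [1] is $N^{-\alpha/(2(\alpha+\beta))}$ for source and spectral exponents $\alpha,\beta>0$, so it is slower than $N^{-1/2}$. Mou [3] and Yao et al. [4] give guarantees for model-free methods. They use noisy transitions, so their rates are not comparable with ours. Berthier, Kobeissi and Bach [5] obtain inverse-square-root rates for an RKHS stochastic optimization method, and Nakano [6] studies convergence of kernel methods for HJB equations. These works concern other algorithms. We know of no earlier proof of (2), and of no counterexample to it.

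That curvature in the action makes regret quadratic in the estimation error is well known [7]–[9]. We use that mechanism without change.

### B. KERNEL COLLOCATION AND ITS STABILITY

O-CTRL is a regularized collocation method, and such methods can have spurious unstable eigenvalues [10]. Treating collocation as a Galerkin method in a higher Sobolev inner product goes back to Arnold and Wendland [11]. See [12] for kernel collocation of semilinear parabolic equations. Combining a Gårding inequality with a weak-norm estimate follows Schatz [13], and absorbing the explicit part of an IMEX scheme into its implicit part follows Crouzeix [14].

The new difficulty is that joint state–action regression leaks second derivatives into the learned control operator. The threshold 2 and Lemma A.1 deal with this coupling.

### C. NOISELESS REGRESSION

Lemma V.3 combines known ideas: sampling inequalities [15], estimates for targets outside the RKHS [16], and order doubling [17]. Fast rates for noiseless KRR appear in [18]. Our lower bound uses the classical bump construction [19].

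## III. PRELIMINARIES

**Notation.** The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. Put $J=(1-\Delta_x)^{1/2}$. The norm of $H^\sigma$ is $\|g\|_\sigma=\|J^\sigma g\|_{L^2}$, with inner product $\langle\cdot,\cdot\rangle_\sigma$, also for vector-valued $g$. Thus $\|\cdot\|_0$ is the $L^2$ norm and $\|\cdot\|_2$ the $H^2$ norm. The supremum norm is $\|\cdot\|_\infty$.

We use the periodic Matérn kernel
$$
\mathsf k(x,x')=\sum_{n\in\mathbb Z^d}(1+|n|^2)^{-y}e^{in\cdot(x-x')},\qquad y>2+d/2 .
$$
Its RKHS is $\mathcal H=H^y$. The condition on $y$ is the one imposed in [1] for the strong form of the generator. It implies $\mathsf k(\cdot,x)\in H^{y+2}$ and $H^{y-2+j}\subset C^j$.

### A. CONTROLLED DIFFUSIONS

The state follows
$$
dX_t=\big(f(X_t)+G(X_t)a_t\big)\,dt+\Sigma(X_t)\,dW_t,\qquad a_t\in\mathbb A\subset\mathbb R^{n_a}.
$$
The reward is $r(x)-c_a(x,a)$, discounted at rate $\rho>0$. With $Q=\frac12\Sigma\Sigma^\top$, define
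$$
\mathcal A_0=\operatorname{Tr}(Q\nabla^2),\quad \mathcal A=\mathcal A_0+f\cdot\nabla,\quad \mathcal B=G^\top\nabla,\quad \mathcal GV=(\mathcal AV,\mathcal BV).
$$

**Assumption III.1 (Dynamics and state reward).** $\Sigma$ is smooth, $Q$ is positive definite, and $\|(f,G,r)\|_s\le R$ for some $s\in[y,2y]$.

The basic case $s=y$ asks only that $f$, $G$ and $r$ belong to $\mathcal H$.

**Remark III.2 (State space).** The statement in [1] is on $\mathbb R^d$, but its proof invokes parabolic regularity on the compact support of the data, without boundary terms. On the torus that regularity is a theorem. Some restriction is needed, since on $\mathbb R^d$ a change of drift outside the support can alter $V^\star$ without altering the data.

### B. PROBLEM STATEMENT

As in [1], we observe pairs $(x_i,a_i)$, $i\le N$, together with the drifts $f(x_i)+G(x_i)a_i$ and the values $Q(x_i)$ and $r(x_i)$. Let $V^\pi$ be the value of a measurable feedback $\pi$, and let $V^\star=\sup_\pi V^\pi$. We want to estimate $V^\star$ and to find a policy with small regret
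$$
\operatorname{Reg}(\pi)=\int(V^\star-V^\pi)\,dx .
$$

## IV. THE OPTIMAL CONTROL PERSPECTIVE

**Assumption IV.1 (Action penalty).** The set $\mathbb A$ is compact and convex, with radius $L=\max_{a\in\mathbb A}|a|$. The penalty $c_a$ is continuous and $m$-strongly convex in $a$. Its conjugate
$$
\mathcal D(\lambda,x)=\max_{a\in\mathbb A}\{a\cdot\lambda-c_a(x,a)\}
$$
is smooth.

An example is $c_a=-\sqrt{L^2-|a|^2}$ on the ball, for which $\mathcal D=L\sqrt{1+|\lambda|^2}$. We suppress $x$ and write $\mathcal D'=\nabla_\lambda\mathcal D$. This is the maximizing action, so $|\mathcal D'|\le L$. The HJB operator is
$$
\mathcal T(V)=-\rho V+\mathcal AV+r+\mathcal D(\mathcal BV).
$$

Constants $c,C>0$ may depend on $d,y,s,R,Q,\rho,\mathbb A,c_a$, and on $C_\eta$ and $\rho'$ introduced below. Probabilistic statements may also depend on the sampling law. Constants never depend on $N$, the regularization, $\Delta t$ or $k$.

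The following facts are standard.

**Proposition IV.2.** $V^\star$ is the unique $C^2$ zero of $\mathcal T$, and $\|V^\star\|_{s+2}\le C$. For $V\in C^2$,
$$
\|V-V^\star\|_2\le C\|\mathcal T(V)\|_0,\qquad \|V-V^\star\|_{C^1}\le C\|\mathcal T(V)\|_\infty. \tag{3}
$$
With $\pi^\star=\mathcal D'(\mathcal BV^\star)$, every policy $\pi$ and every bounded field $\lambda$ satisfy
$$
\operatorname{Reg}(\pi)\ge c\|\pi-\pi^\star\|_0^2,\qquad \operatorname{Reg}(\mathcal D'(\lambda))\le C\|\lambda-\mathcal BV^\star\|_0^2. \tag{4}
$$

## V. STATISTICAL LEARNING OF WORLD MODELS

### A. THE KERNEL SMOOTHER

Put $\bar a=(1,a)$. For continuous $F:\mathbb T^d\to\mathbb R^{1+n_a}$, let $\mathbf F=(F(x_i)\cdot\bar a_i)_{i\le N}$ and $\|F\|_N^2=|\mathbf F|^2/N$. We identify a scalar function $g$ with $(g,0)$.

For $\gamma\in(0,1]$, the Gram matrix of [1] and the KRR smoother are
$$
K_\gamma=\big(\mathsf k(x_i,x_j)\,\bar a_i\cdot\bar a_j\big)_{ij}+N\gamma I,\qquad SF=\sum_i(K_\gamma^{-1}\mathbf F)_i\,\bar a_i\,\mathsf k(\cdot,x_i).
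$$
Write $SF=(S_0F,S_1F)$, with $S_0F$ scalar. The world model of [1] and its error are
$$
\widehat A=S_0\mathcal G,\quad \widehat B=S_1\mathcal G,\quad \delta=\max\{\|\mathcal A-\widehat A\|_{\mathcal H\to L^2},\ \|\mathcal B-\widehat B\|_{\mathcal H\to L^2}\}.
$$
In [1], $L^2$ is weighted by the state distribution. The two norms are equivalent when its density is bounded above and below.

Let $\ell=\gamma^{1/(2y)}$ be the smoothing length, and define the semi-inner product $\langle F,F'\rangle_S=\mathbf F^\top K_\gamma^{-1}\mathbf F'$. For $F'\in H^y$, the reproducing property gives
$$
\langle SF,F'\rangle_y=\langle F,F'\rangle_S=\gamma^{-1}\langle F-SF,F'\rangle_N. \tag{5}
$$
Moreover, $\|F\|_S^2=\min_{F'}\{\gamma^{-1}\|F-F'\|_N^2+\|F'\|_y^2\}$, with the minimum attained at $SF$. Hence
$$
\ell^{-2y}\|F-SF\|_N^2+\|S_0F\|_y^2+\|S_1F\|_y^2=\|F\|_S^2\le\min\{\|F\|_y^2,\ \ell^{-2y}\|F\|_N^2\}. \tag{6}
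$$

### B. COVERAGE

**Assumption V.1 (Coverage at scale $h$).** The logged actions lie in $\mathbb A$. For some $h\in(0,1]$ and all $F\in H^{y-2}$,
$$
\|F\|_0\le C_\eta(\|F\|_N+h^{y-2}\|F\|_{y-2}),\qquad \|F\|_N\le C_\eta(\|F\|_0+h^{y-2}\|F\|_{y-2}). \tag{7}
$$

For $\sigma>y-2$ we have $h^{y-2}\|F\|_{y-2}\le\varepsilon\|F\|_0+C_\varepsilon h^\sigma\|F\|_\sigma$. So (7) also holds at orders $y-1$ and $y$, with a larger constant.

Now let the pairs have a common law $\eta$ on $\mathbb T^d\times\mathbb A$, and put $\|F\|_\eta^2=\mathbb E(F(x)\cdot\bar a)^2$. We call $\eta$ *covering* if $\|F\|_\eta\asymp\|F\|_0$. This holds if the state density is bounded above and below and the conditional covariance of the action is uniformly positive definite. Put $\|F\|_{(h)}^2=\|F\|_0^2+h^{2y-4}\|F\|_{y-2}^2$.

**Proposition V.2.** Let $\eta$ be covering.

(a) For independent pairs and $h,\varepsilon\in(0,1]$, with probability at least $1-Ch^{-d}e^{-c\varepsilon^2Nh^d}$,
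$$
|\langle F,F'\rangle_N-\langle F,F'\rangle_\eta|\le\varepsilon\|F\|_{(h)}\|F'\|_{(h)}\quad\text{for all }F,F'\in H^{y-2}.
$$

(b) Let the pairs be stationary with $\beta$-mixing coefficients $\beta(\cdot)$, let $B\ge1$ be an integer, and let $\xi\in(0,1)$. If
$$
h=\big(CB\log(2N/\xi)/N\big)^{1/d}\le1, \tag{8}
$$
then Assumption V.1 holds with probability at least $1-\xi-N\beta(B)$.

### C. APPROXIMATION

**Lemma V.3.** Let Assumptions III.1 and V.1 hold with $h\le\ell$. For $y-2\le\sigma\le2y$ and $0\le\tau\le\min\{\sigma,y+2\}$,
$$
\|(I-S)F\|_\tau\le C\ell^{\sigma-\tau}\|F\|_\sigma. \tag{9}
$$
Furthermore, $\|F\|_S\le C\ell^{-2}\|F\|_{y-2}$ and $c\ell^{y-2}\le\delta\le C\ell^{y-2}$.

## VI. OPERATOR-BASED DYNAMIC PROGRAMMING

The learned HJB operator is
$$
\widehat{\mathcal T}(V)=-\rho V+\widehat AV+S_0\big(r+\mathcal D(\widehat BV)\big).
$$
The learned flow solves $\dot{\widehat V}=\widehat{\mathcal T}(\widehat V)$, $\widehat V(0)=0$, in the sample span $\operatorname{span}\{\mathsf k(\cdot,x_i)\}$. Written for functions instead of coefficient vectors, Algorithm 1 of [1] is
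$$
\frac{\widehat V_{k+1}-\widehat V_k}{\Delta t}+\rho\widehat V_{k+1}=\widehat A\widehat V_{k+1}+S_0\big(r+\mathcal D(\widehat B\widehat V_k)\big),\qquad \widehat V_0=0, \tag{10}
$$
with policy $\widehat\pi_k=\mathcal D'(\widehat B\widehat V_k)$.

Although $\mathcal B$ has order one, $\widehat B$ contains the second-order term $S_1\mathcal A_0$. This leakage competes with the diffusion. For scalar $u$, (6) gives
$$
L\|S_0u\|_y\|S_1u\|_y\le\tfrac L2\|u\|_S^2. \tag{11}
$$
In the energy estimate, the left side bounds the leakage and $\|u\|_S^2$ is the dissipation. This is the origin of the threshold $L=2$.

**Decoupled O-CTRL.** The leakage can be removed with the same data and the same $O(N^3)$ cost.

1. Fit $[\widehat f,\widehat G]$ by applying $S$ to each row of $[f,G]$. This uses only the observed drifts.
2. Run (10) with $(\widehat f,\widehat G)$ in place of $(f,G)$. Replace $S$ by the state-only KRR smoother $S^\circ$, which has Gram matrix $(\mathsf k(x_i,x_j))_{ij}+N\gamma I$ and acts on each component separately.

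## VII. END-TO-END FINITE-SAMPLE GUARANTEES

Set
$$
s_*=\max\{y-1,\ s-2\},\qquad p=\frac{s_*}{y-2}.
$$
Then $p>1$, and $p>2$ whenever $s>2y-2$.

**Theorem VII.1.** Let Assumptions III.1, IV.1 and V.1 hold with $L<2$, and fix $\rho'\in(0,\rho)$. There are $c_0,C>0$ such that, if
$$
\delta\le c_0,\qquad \Delta t\le c_0,\qquad h\le c_0\ell,
$$
then (10) is well defined and the following hold.

(i) *Boundedness.* $\sup_k\|\widehat V_k\|_{y+1}+\sup_t\|\widehat V(t)\|_{y+1}\le C$. In particular, (2) holds.

(ii) *Stability.* The recursion and the flow converge to the same zero $\widehat V^\star$ of $\widehat{\mathcal T}$, which does not depend on $\Delta t$. On the sample span, the Jacobian of $\widehat{\mathcal T}$ at $\widehat V^\star$ has spectrum in $\{\operatorname{Re}z\le-\rho'\}$.

(iii) *Error.* For all $k\ge0$,
$$
\|V^\star-\widehat V_k\|_{H^2}+\operatorname{Reg}(\widehat\pi_k)^{1/2}\le C\big(\underbrace{\delta^{\,p}}_{\text{learning}}+\underbrace{e^{-\rho'k\Delta t}}_{\text{convergence}}\big). \tag{12}
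$$

*Proof sketch.* We test (10) in $\mathcal H$ against an elliptic operator applied to the iterate. By (11), a fixed share of the dissipation survives the leakage. Coverage makes the first-order terms negligible up to a supremum norm, and the maximum principle controls that norm. The same argument for differences gives convergence. The limit is bounded in $H^{y+1}$, so the world model is more accurate on it than on the unit ball of $\mathcal H$. The full proof is in Appendices B and C.

The condition $h\le c_0\ell$ is a lower bound on $\gamma$. For independent data it holds with probability tending to one whenever $\gamma\ge1/N$, which includes the schedules in [1]. Replacing $(a,G)$ by $(a/L,LG)$ leaves the control problem and the observed drifts unchanged, and makes the radius 1.

It is noted in [1] that the flow and the IMEX map have the same stationary points. The term $O(\Delta t)$ disappears here because convergence holds for step sizes that do not shrink with $N$.

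**Theorem VII.2 (Decoupled variant).** Let Assumptions III.1, IV.1 and V.1 hold with any $L$. There is $c_0>0$ such that, if $\ell$, $h/\ell$ and $\Delta t$ are at most $c_0$, then decoupled O-CTRL satisfies (i)–(iii) with $\ell^y$ in place of $\delta^p$.

Since $\delta^p\asymp\ell^{s_*}$, Proposition V.2 gives the following.

**Corollary VII.3 (Rates).** In the setting of Proposition V.2(b), suppose $h$ is sufficiently small and take $\gamma=(h/c_0)^{2y}$ and $\Delta t\le c_0$. With probability at least $1-\xi-N\beta(B)$, simultaneously for all models in Assumption III.1, the learning term is at most
$$
C\Big(\frac{B\log(2N/\xi)}N\Big)^{s_*/d}\ \text{for O-CTRL with }L<2,\qquad C\Big(\frac{B\log(2N/\xi)}N\Big)^{y/d}\ \text{for the decoupled variant}.
$$

One takes $B=1$ for independent data and $B\asymp\log(N/\xi)$ under geometric mixing. Both exponents exceed $\frac12+\frac1d$.

These rates cannot be obtained from (1) through a better estimate of $\delta$. The operator $\widehat A$ has rank at most $N$, so it annihilates a nonzero trigonometric polynomial whose frequencies are all of order $N^{1/d}$. Ellipticity then forces $\delta\ge cN^{-(y-2)/d}$ for every dataset. For example, take $d=2$, the Matérn-$5/2$ kernel ($y=7/2$) and smooth coefficients. Then (1) can give at best $N^{-3/4}$, while (12) gives $(\log N/N)^{5/2}$.

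**Theorem VII.4 (Lower bound).** Let $Q=I$, let $\mathbb A$ be the unit ball, and let $c_a=1-\sqrt{1-|a|^2}$. Let the sample pairs have any joint law that does not depend on the model. Every estimator $(\widetilde V,\widetilde\pi)$ satisfies
$$
\sup\mathbb E\|\widetilde V-V^\star\|_{H^2}\ge cN^{-y/d},\qquad \sup\mathbb E\operatorname{Reg}(\widetilde\pi)\ge cN^{-2y/d},
$$
where the suprema are over $\|(f,G,r)\|_y\le R$. Moreover, for every choice of pairs, two such models produce identical data and have optimal values $cN^{-y/d}$ apart in $L^2$.

Thus, over the RKHS ball, the decoupled variant is minimax optimal up to logarithms in both losses of (12). In $L^2$ it is optimal up to logarithms among guarantees that hold simultaneously for all models.

## VIII. AN UNSTABLE EXAMPLE

Above the threshold, a small generator error does not imply (2).

**Theorem VIII.1.** Let $d=n_a=1$, $L>2$, $y>5/2$ and $\rho>0$. Take $Q=1$, $f=G=0$ and $\mathbb A=[-L,L]$. There are a penalty satisfying Assumption IV.1, a covering law $\eta$ and $\theta>0$ with the following property. For every sequence $\gamma_N\to0$ with $\gamma_N\ge1/N$, there are deterministic rewards with $\|r_N\|_{\mathcal H}=1$ such that, for independent samples and with probability tending to one,
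$$
\delta\le C\ell^{y-2}\to0,\qquad \sup_{t\ge0}\|\widehat V(t)\|_{\mathcal H}\ge\ell^{-\theta}\to\infty .
$$

All other hypotheses of Theorem VII.1 hold here with $s=y$. The action has no effect on the true dynamics, so the instability comes entirely from the regression.

## IX. CONCLUSION

In the periodic Matérn setting, the boundedness assumed in [1] follows from a normalization of the actions, with a sharp constant. The same energy estimate removes the time-step bias and makes the value error superlinear in the generator error.

**Limitations and Open Questions**

*Setting.* We require more regularity of the coefficients and of $\mathcal D$ than [1] states. Boundaries, Gaussian kernels and hard saturation are not covered.

*Data.* The rates rely on exact drift measurements, the main data model of [1].

*Analysis.* We do not track the dependence of the constants on $\rho$ or on the spectral gap. For the unchanged algorithm and $s=y$, the exponent $(y-1)/d$ falls short of the optimal $y/d$. The case $L=2$ is open.

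## APPENDIX

We use three classical estimates. The first is the Kato–Ponce commutator bound [20], [21, §3.6]. For $\sigma\ge1$, it gives
$$
\|\pi\cdot\zeta\|_\sigma\le\|\pi\|_\infty\|\zeta\|_\sigma+C\big(\|\pi\|_{C^1}\|\zeta\|_{\sigma-1}+\|\pi\|_\sigma\|\zeta\|_\infty\big). \tag{13}
$$
The second is Moser's estimate [21, §3.1]: for smooth $\Psi$ and $\sigma\ge0$,
$$
\|\Psi(\lambda(\cdot),\cdot)\|_\sigma\le C(\|\lambda\|_\infty)(1+\|\lambda\|_\sigma).
$$
For $\sigma>d/2$, $H^\sigma$ is an algebra, so composition with $\Psi$ is also Lipschitz on bounded subsets of $H^\sigma$. The third is parabolic smoothing [22]: for $0<\alpha<1$,
$$
\|e^{t\mathcal A_0}\|_{C^0\to C^{1,\alpha}}\le C(1+t^{-(1+\alpha)/2}). \tag{14}
$$

### A. THE EXACT PROBLEM AND THE WORLD MODEL

**Proof of Proposition IV.2.** For bounded measurable $b$, the operator $\mathcal A_0+b\cdot\nabla$ can be written in divergence form with bounded drift. Its transition density on $\mathbb R^d$ therefore has two-sided Gaussian bounds for $t\le1$, with constants depending on $b$ only through $\|b\|_\infty$ [23].

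For the density $\mathsf p_t$ on the torus, this gives $\int\mathsf p_t(x,x')\,dx\asymp1$ for $t\le1$ and $\mathsf p_1\asymp1$. Hence $\mathsf p_t\asymp1$ for $t\ge1$. The resolvent is thus bounded on every $L^q$. Together with the elliptic $W^{2,q}$ estimate [24, Theorem 9.11], this shows that $w=(\rho-\mathcal A_0-b\cdot\nabla)^{-1}g$ satisfies
$$
\|w\|_2\le C\|g\|_0,\qquad \|w\|_{C^1}\le C\|g\|_\infty,\qquad \textstyle\int w\asymp\int g\ \text{ if }g\ge0. \tag{15}
$$
We will repeatedly use
$$
\mathcal D(\lambda)-\mathcal D(\lambda')=\pi\cdot(\lambda-\lambda'),\qquad \pi=\int_0^1\mathcal D'(\lambda'+t(\lambda-\lambda'))\,dt,\qquad |\pi|\le L. \tag{16}
$$

By (15) and (16) with $\lambda'=0$, all solutions of $(\rho-\mathcal A)V=t(r+\mathcal D(\mathcal BV))$, $t\in[0,1]$, are bounded in $C^1$. Schaefer's fixed-point theorem gives a zero of $\mathcal T$. Elliptic regularity and Moser's estimate give $\|V\|_{\sigma+2}\le C(1+\|V\|_{\sigma+1})$ for $0\le\sigma\le s$, and iteration yields the $H^{s+2}$ bound.

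By (16), $(\rho-\mathcal A-\pi\cdot\mathcal B)(V^\star-V)=\mathcal T(V)$ for a field $|\pi|\le L$. This gives (3) and uniqueness.

For a policy $\pi$, the Itô–Krylov formula [25] identifies $V^\pi$ with the solution of its linear equation. Hence
$$
(\rho-\mathcal A-\pi\cdot\mathcal B)(V^\star-V^\pi)=\mathcal D(\mathcal BV^\star)-\pi\cdot\mathcal BV^\star+c_a(\cdot,\pi).
$$
By strong convexity, the right side is at least $\frac m2|\pi-\pi^\star|^2$. For $\pi=\mathcal D'(\lambda)$, it is at most $\frac1{2m}|\lambda-\mathcal BV^\star|^2$. This proves optimality, and (15) gives (4). ∎

**Proof of Proposition V.2.** (a) Cauchy–Schwarz for Fourier series gives $\|F\|_\infty^2\le Ch^{-d}\|F\|_{(h)}^2$. In the inner product of $\|\cdot\|_{(h)}$, the form $(F(x_i)\cdot\bar a_i)^2$ is therefore a positive rank-one operator $X_i$ with $\|X_i\|\le Ch^{-d}$ and $\|\mathbb EX_i\|\le C$.

Bernstein's inequality [26] states the following for independent, identically distributed, centered symmetric matrices. If $\|Z_i\|\le b$, $\|\mathbb EZ_i^2\|\le v$ and $\operatorname{Tr}\mathbb EZ_i^2\le vD$, then
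$$
\mathbb P\Big(\big\|\tfrac1N\textstyle\sum Z_i\big\|>\sqrt{2vt/N}+bt/(3N)\Big)\le\frac{2Dt}{e^t-t-1}.
$$
Apply it to $Z_i=X_i-\mathbb EX_i$ on trigonometric polynomials of bounded degree, with $b=v=D=Ch^{-d}$ and $t=c\varepsilon^2Nh^d$. Then let the degree tend to infinity.

(b) Split the indices into residue classes modulo $B$. A class of size $n$ is within total variation $n\beta(B)$ of an independent sample [27]. By (a) with a small fixed $\varepsilon$ and a union bound, (7) holds for every class with the stated probability. The squared empirical norm is a convex combination of those of the classes, so (7) holds for the whole sample. ∎

**Proof of Lemma V.3.** Write $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm lo}$ contains the frequencies with $(1+|n|^2)^{1/2}\le1/\ell$. Let $\|F\|_{y-2}=1$. Then $\|F_{\rm lo}\|_y\le\ell^{-2}$, and (7) gives $\|F_{\rm hi}\|_0+\|F_{\rm hi}\|_N\le C\ell^{y-2}$. By (6), $\|F\|_S\le C\ell^{-2}$.

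Again by (6), $E=F_{\rm lo}-SF$ satisfies $\|E\|_y\le C\ell^{-2}$ and $\|E\|_N\le C\ell^{y-2}$. So (7) at order $y$ gives $\|E\|_0\le C\ell^{y-2}$, and interpolation gives $\|E\|_{y-2}\le C$. This proves (9) at $(\sigma,\tau)=(y-2,0)$ and $(y-2,y-2)$.

By (5), $S$ is symmetric for $\langle\cdot,\cdot\rangle_y$. Under this pairing, $H^{y+t}$ is dual to $H^{y-t}$. Hence (9) also holds at $(2y,y+2)$ and $(y+2,y+2)$.

For $F\in H^{2y}$ and $E=F-SF$, (7) and (5) give
$$
c\|E\|_0^2\le\|E\|_N^2+\gamma\|E\|_y^2=\gamma\langle F,E\rangle_y\le\gamma\|F\|_{2y}\|E\|_0 .
$$
This is the case $(2y,0)$. The stated range is the convex hull of these five points, so operator interpolation proves (9).

The upper bound on $\delta$ follows because $\mathcal G:H^y\to H^{y-2}$ is bounded. For the lower bound, take $V=\cos(nx_1)$. Then $-\langle\mathcal AV,V\rangle_0\ge cn^2-Cn$, while (6) gives
$$
|\langle\widehat AV,V\rangle_0|\le n^{-y}\|\widehat AV\|_y\le Cn^2(n\ell)^{-y}.
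$$
Choosing $n=\lceil K/\ell\rceil$ with a large constant $K$ yields $\delta\ge cn^{2-y}\ge c\ell^{y-2}$. ∎

### B. ENERGY ESTIMATES

This subsection covers two cases. In the *coupled case*, $L<2$ and we fix $L'\in(L,2)$. In the *decoupled case*, $S=S^\circ$ and we fix $L'=L+1$.

The smoother $S^\circ$ corresponds to the empirical norm $(N^{-1}\sum_i|F(x_i)|^2)^{1/2}$. This norm satisfies (7), as one sees by applying (7) to each component as a scalar function. So (5), (6) and (9) hold for $S^\circ$ too. In addition, $S_1u=0$ for scalar $u$.

Throughout, $\ell$, $h/\ell$ and $\Delta t$ are sufficiently small. Define
$$
\Lambda=J^{-y}(1-\operatorname{div}Q\nabla)J^y,\qquad \|V\|_\Lambda^2=\langle V,\Lambda V\rangle_y\asymp\|V\|_{y+1}^2 .
$$
The operator $\Lambda$ is symmetric in $\mathcal H$ and is an isomorphism $H^{\sigma+2}\to H^\sigma$. It has the same principal symbol as $-\mathcal A_0$. Therefore
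$$
\mathcal G=-\Lambda+\mathcal R,\qquad \mathcal R:H^{\sigma+1}\to H^\sigma\ \text{ bounded for }0\le\sigma\le y .
$$
By (9), $S$ is uniformly bounded on $H^\sigma$ for $|\sigma-y|\le2$. Taking $1+d/2<\tau<y-1$ in (9) also gives
$$
\|(I-S)F\|_{C^1}\le\omega\|F\|_{y-1},\qquad \omega=C\ell^{y-1-\tau}. \tag{17}
$$

**Lemma A.1 (First-order terms).** For each $\varepsilon>0$, if $\ell$ and $h/\ell$ are small enough, then all $V\in H^{y+2}$ satisfy
$$
\|\mathcal RV\|_S\le\varepsilon\big(\|\Lambda V\|_S+\|V\|_\Lambda\big)+C_\varepsilon\|V\|_\infty .
$$

*Proof.* For $F\in H^y$, (6) and (7) give
$$
\|F\|_S\le\|F_{\rm lo}\|_y+\ell^{-y}\|F_{\rm hi}\|_N\le C\big(\ell^{1-y}\|F\|_1+(h/\ell)^y\|F\|_y\big). \tag{18}
$$
Put $u=\Lambda V$, $g=S_0u$, $w=u-g$ and $T=\mathcal R\Lambda^{-1}$. Then $\mathcal RV=Tg+Tw$, and $T:H^{\sigma-1}\to H^\sigma$ is bounded for $\sigma=1$ and $\sigma=y$.

We have $\|w\|_{y-1}\le\|(I-S)u\|_{y-1}\le C\|V\|_\Lambda$. Applying (7) at order $y-1$ to $(I-S)u$, and using (6), gives
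$$
\|w\|_0\le C\big(\ell^y\|u\|_S+h^{y-1}\|V\|_\Lambda\big).
$$
Hence (18) yields
$$
\|Tw\|_S\le C\big(\ell\|u\|_S+(h/\ell)^{y-1}\|V\|_\Lambda\big).
$$
For the other part, interpolation and the boundedness of $S$ on $H^{y-2}$ give
$$
\|Tg\|_S\le C\|g\|_{y-1}\le\tfrac\varepsilon2\|g\|_y+C_\varepsilon\|g\|_{y-2}\le\tfrac\varepsilon2\|u\|_S+C_\varepsilon\|V\|_y .
$$
Finally, interpolate $\|V\|_y$ between $\|V\|_\Lambda$ and $\|V\|_0\le\|V\|_\infty$. ∎

**Lemma A.2 (One step).** Fix $\rho_1\in(\rho',\rho)$. Let $e_k,e_{k+1}\in H^{y+2}$, $q_k\in\mathcal H$ and $\varphi\in H^{y+1}$ satisfy
$$
\frac{e_{k+1}-e_k}{\Delta t}+\rho e_{k+1}=\widehat Ae_{k+1}+S_0q_k+\varphi, \tag{19}
$$
with $\|q_k\|_y\le L'\|\widehat Be_k\|_y+b_k$. For a suitable constant $C_1$, the energy
$$
\mathcal E(e)=\|e\|_\Lambda^2+\Delta t\big(L'\|S_1\Lambda e\|_y^2+2C_1\|\mathcal Re\|_S^2\big)
$$
satisfies
$$
(1+2\rho_1\Delta t)\mathcal E(e_{k+1})+c\Delta t\|\Lambda e_{k+1}\|_S^2\le\mathcal E(e_k)+C\Delta t\big(\|e_{k+1}\|_\infty^2+b_k^2+\|\varphi\|_\Lambda^2\big). \tag{20}
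$$

*Proof.* Put $u_k=\Lambda e_k$, and take the $\mathcal H$ inner product of (19) with $u_{k+1}$. By (5),
$$
\begin{aligned}
&\frac{\|e_{k+1}\|_\Lambda^2-\|e_k\|_\Lambda^2}{2\Delta t}+\rho\|e_{k+1}\|_\Lambda^2+\|u_{k+1}\|_S^2\\
&\qquad\le\|u_{k+1}\|_S\|\mathcal Re_{k+1}\|_S+\|S_0u_{k+1}\|_y\|q_k\|_y+\|e_{k+1}\|_\Lambda\|\varphi\|_\Lambda .
\end{aligned}
$$
By (6), $\|\widehat Be_k\|_y\le\|S_1u_k\|_y+\|\mathcal Re_k\|_S$. In the coupled case, (6) also gives
$$
L'\|S_0u_{k+1}\|_y\|S_1u_k\|_y\le\tfrac{L'}2\big(\|u_{k+1}\|_S^2-\|S_1u_{k+1}\|_y^2+\|S_1u_k\|_y^2\big).
$$
This leaves dissipation $\nu\|u_{k+1}\|_S^2$ with $\nu=1-L'/2>0$. In the decoupled case the product vanishes, and we take $\nu=1$.

The remaining terms containing $u_{k+1}$ are at most
$$
\tfrac\nu2\|u_{k+1}\|_S^2+C_1\big(\|\mathcal Re_{k+1}\|_S^2+\|\mathcal Re_k\|_S^2+b_k^2\big).
$$
Consequently,
$$
\frac{\mathcal E(e_{k+1})-\mathcal E(e_k)}{2\Delta t}+\rho\|e_{k+1}\|_\Lambda^2+\frac\nu2\|u_{k+1}\|_S^2\le2C_1\|\mathcal Re_{k+1}\|_S^2+C_1b_k^2+\|e_{k+1}\|_\Lambda\|\varphi\|_\Lambda .
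$$
Apply Lemma A.1 with $\varepsilon$ small in terms of $\nu$ and $\rho-\rho_1$, and Young's inequality to the last term. Since
$$
\mathcal E(e)\le(1+C\Delta t)\|e\|_\Lambda^2+C\Delta t\|\Lambda e\|_S^2, \tag{21}
$$
we obtain (20) for small $\Delta t$. ∎

**Lemma A.3 (Composition).** Let $\alpha=1-1/y$. If $\lambda\in H^y$ and $\|\lambda\|_{C^\alpha}\le K$, then $\|\mathcal D(\lambda)\|_y\le L'\|\lambda\|_y+C_K$.

*Proof.* Use $\|g\|_y\le\|g\|_{y-1}+\|\nabla g\|_{y-1}$ and the chain rule. Apply (13) at order $y-1$ to $\mathcal D'(\lambda)\cdot\partial_j\lambda$. With Moser's estimate, this gives
$$
\|\mathcal D(\lambda)\|_y\le L\|\lambda\|_y+C_K(1+\|\lambda\|_{C^1})(1+\|\lambda\|_{y-1}).
$$
Interpolation between $C^\alpha$ and $C^2\supset H^y$ gives $\|\lambda\|_{C^1}\le C_K\|\lambda\|_y^{1/(y+1)}$. Also $\|\lambda\|_{y-1}\le C_K\|\lambda\|_y^{1-1/y}$. The two exponents sum to less than one, so Young's inequality concludes. ∎

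We also need the maximum principle for one step. If $w'\in C^2$ and $(w'-w)/\Delta t+\rho w'=\mathcal A_0w'+b\cdot\nabla w'+g$, then evaluation at the extrema of $w'$ gives
$$
(1+\rho\Delta t)\|w'\|_\infty\le\|w\|_\infty+\Delta t\|g\|_\infty. \tag{22}
$$

**Lemma A.4 (Linear stability).** Suppose $|\pi_k|\le L$, $\|\pi_k\|_{y-1}\le M$, and
$$
\Delta t\sum_{k=i}^j\|\pi_k\|_y^2\le M^2(1+(j-i)\Delta t)\quad\text{for all }i\le j .
$$
Let $e_k$ solve (19) with $q_k=\pi_k\cdot\widehat Be_k$ and $\mathcal E(e_0)\le M^2$. If $\ell$ and $\Delta t$ are small in terms of $M$, then
$$
\|e_k\|_\Lambda\le C_Mw_k,\qquad w_k=e^{-\rho'k\Delta t}+\|\varphi\|_\Lambda .
$$

*Proof.* Constants here may depend on $M$. Fix $n$. Let $X$, $Y$ and $Z$ be the maxima over $k\le n$ of $\|e_k\|_\Lambda/w_k$, $\|e_k\|_\infty/w_k$ and $\|e_k\|_y/w_k$, respectively.

Apply (13) to $q_k$, and interpolate $\|\widehat Be_k\|_{y-1}$ between $H^y$ and $L^2$. Since $\|\widehat Be_k\|_\infty\le C\|\widehat Be_k\|_{y-2}\le C\|e_k\|_y$, Lemma A.2 applies with
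$$
b_k=C(1+\|\pi_k\|_y)\|e_k\|_y .
$$
For $j\le k$ we have $w_j\le e^{\rho'(k-j)\Delta t}w_k$. For small $\Delta t$ we have $e^{2\rho'\Delta t}/(1+2\rho_1\Delta t)\le e^{-c\Delta t}$. Iterating (20) therefore gives
$$
\mathcal E(e_k)\le Cw_k^2\Big(1+Z^2\Delta t\sum_{j<k}e^{-c(k-j)\Delta t}(1+\|\pi_j\|_y^2)\Big)\le Cw_k^2(1+Z^2).
$$
The last step sums over time windows of unit length. Since $Z\le\varepsilon X+C_\varepsilon Y$, we get $X\le C(1+Y)$.

Next, $\|q_k\|_{y-1}\le C\|e_k\|_\Lambda$. So (19) gives
$$
\|e_{k+1}-e_k\|_{C^1}\le C\Delta t\big(\|e_k\|_\Lambda+\|e_{k+1}\|_\Lambda+\|\varphi\|_\Lambda\big).
$$
Together with (17), this turns (19) into
$$
\frac{e_{k+1}-e_k}{\Delta t}+\rho e_{k+1}=(\mathcal A+\pi_k\cdot\mathcal B)e_{k+1}+g_k,\qquad \|g_k\|_\infty\le C\big(1+(\omega+\Delta t)X\big)w_k
$$
for $k<n$. Iterating (22) gives $Y\le C+C(\omega+\Delta t)X$. For small $\omega+\Delta t$, the two bounds imply $X\le C$, uniformly in $n$. ∎

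### C. END-TO-END FINITE-SAMPLE GUARANTEES

**Proof of Theorem VII.1.** By Lemma V.3, small $\delta$ implies small $\ell$. We use only the smallness of $\ell$, $h/\ell$ and $\Delta t$, so the estimates in terms of $\ell$ also hold in the decoupled case. Write $V_k=\widehat V_k$, $\lambda_k=\widehat BV_k$ and $q_k=r+\mathcal D(\lambda_k)$.

**Solvability.** For $V$ in the sample span,
$$
\langle\Lambda V,\widehat AV\rangle_y=-\|\Lambda V\|_S^2+\langle\Lambda V,\mathcal RV\rangle_S\le C\|V\|_\Lambda^2 .
$$
So $(1+\rho\Delta t)V=\Delta t\widehat AV$ forces $V=0$ when $\Delta t$ is small. The coefficient matrix of $\widehat A$ in [1] annihilates every vector representing $V=0$. Hence the IMEX matrix there is invertible as well.

**Weak norms.** We claim that there is a constant $K$ with the following property. For any $M\ge1$, if $\|V_j\|_\Lambda\le2M$ for $j\le n$, and $\ell,\Delta t$ are small in terms of $M$, then
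$$
\|V_j\|_\infty+\|\lambda_j\|_{C^\alpha}\le K\qquad(j\le n). \tag{23}
$$
The point is that $K$ does not depend on $M$.

Under this hypothesis, $\|\lambda_j\|_{y-1}+\|q_j\|_{y-1}\le C_M$. By (17), $\|\lambda_j-\mathcal BV_j\|_{C^1}\le C_M\omega\le1$. By (10), $\|V_{j+1}-V_j\|_{C^1}\le C_M\Delta t$ for $j<n$. Using (17) again,
$$
\frac{V_{j+1}-V_j}{\Delta t}=\mathcal T(V_{j+1})+g_j,\qquad \|g_j\|_\infty\le C_M(\omega+\Delta t)\le1 .
$$
Now (16) with $\lambda'=0$ and (22) give $\|V_j\|_\infty\le C$.

Put $P=(1+\Delta t(\rho-\mathcal A_0))^{-1}$. Then $V_{j+1}=P(V_j+\Delta t\,\tilde g_j)$ with $\|\tilde g_j\|_\infty\le C(1+\|V_{j+1}\|_{C^1})$. The power $P^i$ is the average of $e^{t(\mathcal A_0-\rho)}$ against the Gamma density of shape $i$ and scale $\Delta t$. These densities sum to $1/\Delta t$, so (14) gives
$$
\Delta t\sum_{i\ge1}\|P^i\|_{C^0\to C^{1,\alpha}}\le C .
$$
Hence $\max_{j\le n}\|V_j\|_{C^{1,\alpha}}\le C(1+\max_{j\le n}\|V_j\|_{C^1})$. Interpolating $C^1$ between $C^0$ and $C^{1,\alpha}$ bounds the left side independently of $M$. This proves (23).

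**Boundedness.** Whenever (23) holds at index $k$, Lemma A.3 allows us to use (20) for $e_k=V_k$, with $\varphi=0$ and $b_k=b:=R+C_K$. Choose $M\ge1$ with $2\rho_1M^2\ge C(K^2+b^2)$, where $C$ is the constant in (20).

We show by induction that $\mathcal E(V_k)\le M^2$. This holds for $k=0$. If it holds up to $k$, then (23) holds at $k$. Since $\|V_{k+1}\|_\infty^2\le C\mathcal E(V_{k+1})$, (20) gives
$$
(1-C\Delta t)\mathcal E(V_{k+1})\le M^2+Cb^2\Delta t .
$$
So $\|V_{k+1}\|_\Lambda\le2M$ for small $\Delta t$. Then (23) holds at $k+1$, and a second use of (20) gives $\mathcal E(V_{k+1})\le M^2$.

Summing (20), we obtain
$$
\|V_k\|_\Lambda\le C,\qquad \Delta t\sum_{k=i}^j\|\Lambda V_k\|_S^2\le C(1+(j-i)\Delta t). \tag{24}
$$

**Convergence.** Consider two sequences that satisfy the recursion in (10) and the bounds (24), from any initial values. By (16), their difference solves (19) with $q_k=\pi_k\cdot\widehat Be_k$ and $\varphi=0$. We have
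$$
\|\widehat BV\|_{y-1}\le C\|V\|_\Lambda,\qquad \|\widehat BV\|_y\le\|\Lambda V\|_S+C\|V\|_\Lambda .
$$
So Moser's estimate, (21) and (24) verify the hypotheses of Lemma A.4.

Apply this to $(V_{k+n})_k$ and $(V_k)_k$. The sequence is Cauchy in the finite-dimensional sample span, and its limit $\widehat V^\star$ is a zero of $\widehat{\mathcal T}$. Using (24) as well,
$$
\|V_k-\widehat V^\star\|_\Lambda\le Ce^{-\rho'k\Delta t},\qquad \|\widehat V^\star\|_\Lambda+\|\Lambda\widehat V^\star\|_S\le C. \tag{25}
$$
The constant sequence $\widehat V^\star$ satisfies the recursion and (24) for every admissible step size. Comparing with it shows that the limit does not depend on $\Delta t$.

Lemma A.4 also applies to the linearized recursion, with $\pi_k=\mathcal D'(\widehat B\widehat V^\star)$. Let $\Delta t\to0$ with the data fixed. Both recursions converge on bounded time intervals to their finite-dimensional flows, and the bounds pass to the limit. This proves (i) and (ii).

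**Learning error.** We have the identity
$$
(\mathcal T-\widehat{\mathcal T})(V)=\big[(I-S)\big(\mathcal GV+r+\mathcal D(\widehat BV)\big)\big]_0+\mathcal D(\mathcal BV)-\mathcal D(\widehat BV), \tag{26}
$$
where $[\cdot]_0$ is the scalar component. The last difference is bounded pointwise by $L|(I-S)\mathcal GV|$.

Put $e=\widehat V^\star-V^\star$. The functions $\mathcal GV^\star$ and $r+\mathcal D(\mathcal BV^\star)$ are bounded in $H^s$. By (9),
$$
\|\mathcal Ge\|_{y-1}+\|\mathcal D(\widehat B\widehat V^\star)-\mathcal D(\mathcal BV^\star)\|_{y-1}\le C\big(\|e\|_\Lambda+\ell^{s-y+1}\big).
$$
Evaluate (26) at $\widehat V^\star$. Apply (9) with $(\sigma,\tau)=(s,0)$ to the two $H^s$ functions, and with $(y-1,0)$ to the two remainders. Since $\widehat{\mathcal T}(\widehat V^\star)=0$, (3) yields
$$
\|e\|_2+\|\widehat B\widehat V^\star-\mathcal BV^\star\|_0\le C\big(\ell^s+\ell^{y-1}\|e\|_\Lambda\big). \tag{27}
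$$
By (25), this is at most $C\ell^{y-1}$.

Now let $s\ge y+1$. By (9), $\|\widehat BV^\star-\mathcal BV^\star\|_{y+1}\le C\ell^{s-y-1}$. The same bound follows for $\mathcal D(\widehat BV^\star)-\mathcal D(\mathcal BV^\star)$. Evaluating (26) at $V^\star$ and using (9) with $\tau=y+1$ gives
$$
\|\widehat{\mathcal T}(V^\star)\|_\Lambda\le C\ell^{s-y-1}.
$$
By (16), the constant sequence $e$ solves (19) with $q_k=\pi\cdot\widehat Be$ and $\varphi=\widehat{\mathcal T}(V^\star)$. Since $\|\Lambda V^\star\|_S\le C\|V^\star\|_{y+2}\le C$, Lemma A.4 applies. Letting $k\to\infty$ gives $\|e\|_\Lambda\le C\ell^{s-y-1}$, so (27) is at most $C\ell^{s-2}$.

In all cases, (27) is at most $C\ell^{s_*}\le C\delta^p$. By (25),
$$
\|V_k-\widehat V^\star\|_2+\|\widehat B(V_k-\widehat V^\star)\|_0\le Ce^{-\rho'k\Delta t}.
$$
The triangle inequality and (4) prove (12). ∎

**Proof of Theorem VII.2.** By (6), the fitted model satisfies Assumption III.1 with $s=y$. By (9), $\|(\widehat f-f,\widehat G-G)\|_0\le C\ell^y$. Let $U$ be the optimal value of the fitted model. Since $\|U\|_{y+2}\le C$, we have $\|\mathcal T(U)\|_0\le C\ell^y$. So (3) gives
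$$
\|U-V^\star\|_2+\|\widehat G^\top\nabla U-G^\top\nabla V^\star\|_0\le C\ell^y. \tag{28}
$$

From now on, $\mathcal A$ and $\mathcal B$ refer to the fitted model. The previous proof gives (i), (ii), (25) and (27), with $e=\widehat V^\star-U$ and $s=y$. It remains to show $\|e\|_\Lambda\le C\ell$.

Put $\tilde e=\widehat V^\star-S^\circ U$. The two stationary equations give
$$
\rho\tilde e=S^\circ(-\Lambda e+q),\qquad q=(\mathcal A+\Lambda)e+\mathcal D(S^\circ\mathcal B\widehat V^\star)-\mathcal D(\mathcal BU).
$$
By (9), $\|q\|_{y-1}\le C(\|e\|_y+\ell)$ and $\|\tilde e-e\|_\Lambda=\|(I-S^\circ)U\|_\Lambda\le C\ell$.

Since $S^\circ$ is positive semidefinite on $\mathcal H$, we have $\langle\tilde e,-\Lambda e+q\rangle_y\ge0$. Therefore
$$
\|\tilde e\|_\Lambda^2\le\|\tilde e\|_\Lambda\big(\|\tilde e-e\|_\Lambda+C\|q\|_{y-1}\big).
$$
This gives $\|e\|_\Lambda\le C(\ell+\|e\|_y)$, and interpolation gives $\|e\|_\Lambda\le C(\ell+\|e\|_0)$. We already know that $\|e\|_0\le C\ell^{y-1}\le C\ell$. So (27) is at most $C\ell^y$. Combine this with (25), (28) and (4). ∎

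### D. LOWER BOUND AND INSTABILITY

**Proof of Theorem VII.4.** Take $r=r_0\sin x_1$ with $r_0>0$ and $\|r\|_y\le R/2$. For $f=G=0$, the optimal value is $V_0=r/(1+\rho)$, and $\partial_1V_0\ge c$ on $[0,1]^d$.

Divide this cube into $n^d$ cells, with $n=\lceil(2N)^{1/d}\rceil$. Fix a nonzero $\phi\ge0$ in $C_c^\infty((0,1)^d)$. For a sign vector $z$, put
$$
b_z=\varepsilon n^{-y}\sum_jz_j\phi(nx-j).
$$
Interpolation between integer orders gives $\|b_z\|_y\le C\varepsilon$. Consider the two families
$$
\text{(I)}\ \ f=b_z\mathbf e_1,\ G=0,\qquad\qquad \text{(II)}\ \ f=0,\ G=b_z\mathbf e_1\mathbf e_1^\top .
$$
Both are admissible for small $\varepsilon$. In both, (3) shows that the optimal values satisfy $\|V_z-V_0\|_{C^1}\le C\varepsilon n^{-y}$. Since $\mathcal D'(\lambda)=\lambda+O(|\lambda|^3)$, we have, uniformly in $x$,
$$
\begin{aligned}
\text{(I)}&\quad(\rho-\Delta_x)(V_z-V_0)=b_z\partial_1V_0+O(\varepsilon^2n^{-2y}),\\
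\text{(II)}&\quad\pi_z^\star=b_z\partial_1V_0\,\mathbf e_1+O(\varepsilon^2n^{-2y}).
\end{aligned}
$$

At least half of the open cells contain no sample. Let $z'$ be $z$ with the signs of all empty cells reversed. Then $z$ and $z'$ produce the same data, and $\|(b_z-b_{z'})\partial_1V_0\|_0\ge c\varepsilon n^{-y}$.

For small $\varepsilon$, it follows that $\|V_z-V_{z'}\|_2\ge cn^{-y}$ in (I) and $\|\pi^\star_z-\pi^\star_{z'}\|_0\ge cn^{-y}$ in (II). Given the sample pairs, the map $z\mapsto z'$ preserves the uniform distribution. Averaging over $z$, and using the triangle inequality and (4), gives both minimax bounds.

For the last claim, take $z\equiv1$ and integrate (I). This gives $\rho\int(V_z-V_{z'})\ge cn^{-y}$. ∎

**Proof of Theorem VIII.1.** Choose $\kappa\in(2,L)$, and $\vartheta\in(0,1)$ with $1+(1+\vartheta)^2<\kappa$. Let
$$
c_a(a)=\lambda_0a-\sqrt{L^2-a^2}+L\sqrt{1+\lambda_0^2},\qquad \frac{L\lambda_0}{\sqrt{1+\lambda_0^2}}=\kappa .
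$$
Then $\mathcal D(\lambda)=L\sqrt{1+(\lambda-\lambda_0)^2}-L\sqrt{1+\lambda_0^2}$, so $|\mathcal D(\lambda)+\kappa\lambda|\le L\lambda^2/2$. Under $\eta$, let $x$ be uniform, and let $a=1\pm\vartheta$ with equal probabilities, independently of $x$.

**Population spectrum.** Let $\bar S$ be the smoother with $\|\cdot\|_\eta$ in place of $\|\cdot\|_N$. At frequency $n$ it acts by the matrix $(\Gamma+t_nI)^{-1}\Gamma$, where
$$
\Gamma=\mathbb E\,\bar a\bar a^\top=\begin{pmatrix}1&1\\1&1+\vartheta^2\end{pmatrix},\qquad t_n=\gamma(1+n^2)^y .
$$
On scalar inputs, $\bar S_0$ and $\bar S_1$ therefore have the symbols
$$
m_0(t)=\frac{t+\vartheta^2}{t^2+(2+\vartheta^2)t+\vartheta^2},\qquad m_1(t)=\frac t{t^2+(2+\vartheta^2)t+\vartheta^2}.
$$
The population Jacobian at zero, $\bar{\mathcal J}=-\rho+\bar S_0(1-\kappa\bar S_1)\Delta_x$, is self-adjoint on $\mathcal H$. Its eigenvalues are
$$
-\rho+n^2m_0(t_n)\big(\kappa m_1(t_n)-1\big).
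$$
Since $m_1(\vartheta)=1/(1+(1+\vartheta)^2)$, the set $\{\kappa m_1>1\}$ is a neighborhood of $\vartheta$ with compact closure in $(0,\infty)$. For small $\ell$, the largest eigenvalue is thus $\mu\asymp\ell^{-2}$. It is attained at some $n_*$ with $m_*:=m_0(t_{n_*})\in[c,1]$. Take $r=\cos(n_*x)/\|\cos(n_*x)\|_y$.

**Sampling error.** Apply Proposition V.2(a) with $h=\varepsilon=\ell$. Its event has probability tending to one, because $N\ell^3\ge\ell^{3-2y}\ge\ell^{-2}$. On that event, (7) and Lemma V.3 hold. For $E=(S-\bar S)F$, the normal equations (5) for the two smoothers give
$$
\|E\|_N^2+\gamma\|E\|_y^2=\langle F-\bar SF,E\rangle_N-\langle F-\bar SF,E\rangle_\eta\le\ell\|F-\bar SF\|_{(\ell)}\|E\|_{(\ell)} .
$$
By (7), the left side is at least $c(\|E\|_{(\ell)}^2+\gamma\|E\|_y^2)$. The symbol of $I-\bar S$ is $O(\min\{t_n,1\})$, so $\|F-\bar SF\|_{(\ell)}\le C\ell^\sigma\|F\|_\sigma$ for $\sigma\in\{y-2,y\}$. Hence
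$$
\|S-\bar S\|_{H^y\to H^y}\le C\ell,\qquad \|S-\bar S\|_{H^{y-2}\to H^y}\le C\ell^{-1}.
$$
Since $\|S\|_{H^{y-2}\to H^y}\le C\ell^{-2}$, the learned Jacobian at zero differs from $\bar{\mathcal J}$ by at most $C\ell^{-1}\le C\ell\mu$ in operator norm on $\mathcal H$.

**Nonlinear error.** Fix $\theta\in(0,1]$ with $2\theta<y-5/2$. Since $\mathcal B=0$, (9) and (7) show that $\lambda=\widehat BV$ satisfies
$$
\|\lambda\|_\infty\le C\ell^{2\theta}\|V\|_y,\qquad \|\lambda\|_N\le C\ell^{y-2}\|V\|_y .
$$
By (6), $\|S_0(\mathcal D(\lambda)+\kappa\lambda)\|_y\le C\ell^{2\theta-2}\|V\|_y^2$.

**Growth.** Suppose that $\|\widehat V(t)\|_y\le\ell^{-\theta}$ up to time $T=4\mu^{-1}\log(1/\ell)$. Put $z=1+\mu\|\widehat V\|_y$. The preceding estimates give
$$
\dot{\widehat V}=\bar{\mathcal J}\widehat V+m_*r+g,\qquad \|g\|_y\le C\ell^\theta z .
$$
Thus $\dot z\le\mu(1+C\ell^\theta)z$ almost everywhere, and $z(t)\le2e^{\mu t}$ on $[0,T]$ for small $\ell$. Projecting on the eigenvector $r$ yields
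$$
\langle\widehat V(T),r\rangle_y\ge m_*\frac{e^{\mu T}-1}\mu-C\ell^\theta Te^{\mu T}\ge c\,\frac{e^{\mu T}}\mu\ge c\ell^{-2}.
$$
For small $\ell$, this contradicts $\|\widehat V(T)\|_y\le\ell^{-\theta}$. ∎
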